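# The Price of Unknown Scales in Weighted Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted quantile regression requires the local scales of the errors, and these must be estimated. We determine when their estimation costs at most a constant factor. Suppose that the responses are independent and that the quantile is linear in $p$ coefficients. Suppose also that the densities near the quantile agree, within a fixed and sufficiently large factor, with the reciprocals of scales from a $k$-parameter power-linear or log-linear model. For every design, we construct an estimator whose standardized, truncated squared error is $O(p+k)$. The bound has no logarithm and needs no condition on moments, leverages or the range of the scales; no fast algorithm is claimed for it. Known scales give order $p$, while on some designs unknown scales force order $k$, up to logarithms of $k/p$. Hence the known-scale rate is attainable on all designs if and only if $k=O(p)$. In the linear location-scale model, with $p$ fixed and a regular error density, we also attain the known-scale limit distribution whenever the leverages under the true weights tend to zero.

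KEYWORDS: Heteroscedasticity; leverage; metric entropy; minimax risk; quantile regression

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) remains valid when the error distribution varies across observations, but it loses efficiency unless the observations are weighted by their local densities. Koenker and Zhao (1994) showed that estimated weights can replace the true ones in the linear location-scale model. Newey and Powell (1990), Zhao (2001) and Fernandes et al. (2021) obtained efficient estimators in wider models. These results are asymptotic, with a fixed number of coefficients and regularity conditions on the design and the scales.

Jung et al. (2014) combined estimated weights with the rounded check loss of Lee et al. (2012). Their theory for estimated weights assumes a correct scale model and a $\sqrt n$-consistent estimate of it. They expected more to be true: roughly correct scales should deliver most of the benefit, and a simple scale model should be paired with a possibly richer quantile model. Their data also expose the difficulty. In an analysis of economic growth, two observations had to be removed to avoid negative weights, and one remaining observation received almost half of the total weight under standard quantile regression.

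Finite-sample theory covers parts of this problem. Baby et al. (2023) treated Gaussian covariates with scales $|x_i^\top\tau|$ and found the minimax rate up to logarithms. Compton and Schramm (2026) studied unstructured variances. For symmetric errors without moments, d'Orsi et al. (2021) obtained an unweighted bound with no logarithm, assuming a well-spread design. The $\rho$-estimators of Baraud et al. (2017) allow arbitrary designs, but they work with models for the whole error density, and their bounds for VC classes carry a logarithm. A logarithm also appears for truncated linear classes in Mourtada et al. (2021).

We prove a precise form of the expectation of Jung et al. (2014), together with a converse. The errors are independent, and their densities near the quantile are described, up to a constant factor, by a $k$-parameter power-linear or log-linear scale model. Under a truncated standardized loss, one can then match the known-scale rate on every design exactly when $k$ is at most of the order of the number of regression coefficients. The main tool is an entropy bound for linear functions that are bounded outside a small exceptional set. Section 2 reviews the weighted procedure, Section 3 states the results, and Section 4 gives two examples. The proofs are in the appendix.

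## 2 Overview of Weighted Quantile Regression

Fix $q\in(0,1)$ and design points $x_1,\dots,x_n$ that span $\mathbb R^p$. Let $\rho_q(r)=r\{q-I(r\le0)\}$. The rounded loss $\rho_q^M$ of Lee et al. (2012) has derivative

$$
\psi_\lambda(r)=\begin{cases}\max\{q-1,\ \lambda(1-q)r/q\}&\text{for } r<0,\\ \min\{q,\ \lambda qr/(1-q)\}&\text{for } r\ge0.\end{cases}
$$

We let $\lambda=\infty$ stand for $\rho_q$ itself, with $\psi_\infty(r)=q-I(r\le0)$. Given positive scales $s=(s_1,\dots,s_n)$, the scaled estimator minimizes

$$
\sum_{i=1}^n\rho_q^M\{(y_i-x_i^\top b)/s_i\}.\tag{1}
$$

One proposal of Jung et al. (2014) takes $s_i$ to be the distance between two unweighted quartile fits.

Let $\sigma$ denote the true scales, and write

$$
M(s)=\sum_i\frac{x_ix_i^\top}{s_i^2},\qquad h_i=\frac{x_i^\top M(\sigma)^{-1}x_i}{\sigma_i^2},\qquad \eta=\max_ih_i .
$$

Thus $\eta$ is the largest leverage under the true weights. With $\phi(x)=\max\{-1,\min(x,1)\}$, we measure error by

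$$
L_\sigma(b,\beta)=\sum_{i=1}^n\phi\{x_i^\top(b-\beta)/\sigma_i\}^2.\tag{2}
$$

Some truncation is needed, since the errors may have no moments and the design may be saturated. It is harmless when the leverages are small. Indeed, put $v_i=x_i^\top(b-\beta)/\sigma_i$. At most $L_\sigma$ coordinates exceed one in absolute value, and $v_i^2\le\eta\|v\|^2$. Therefore $\|v\|^2\le L_\sigma+\eta L_\sigma\|v\|^2$, and

$$
(b-\beta)^\top M(\sigma)(b-\beta)\le2L_\sigma(b,\beta)\quad\text{whenever }\eta L_\sigma(b,\beta)\le1/2.\tag{3}
$$

## 3 Weighted Quantile Regression under Arbitrary Designs

Let $g_1,\dots,g_n\in\mathbb R^k$ be known scale covariates, with $k\ge1$. Let the link be either $\Lambda(x)=|x|^\gamma$ for some $\gamma>0$, or $\Lambda(x)=e^x$. The scale model $\mathcal S$ consists of all vectors $(\Lambda(g_i^\top\tau))_{i\le n}$, $\tau\in\mathbb R^k$, with positive entries. It covers linear scales, linear variances and log-linear scales. For $a\in(0,1)$, consider the following conditions:

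(C-1) $y_i=x_i^\top\beta+\sigma_iu_i$, where $\sigma\in\mathcal S$ and the $u_i$ are independent with distribution functions $F_i$.

(C-2) There are numbers $d_i\ge0$ such that, for $0\le v\le1$ and $e=\pm1$,
$$av-d_i\le e\{F_i(ev)-q\}\le v/a+d_i .$$

Condition (C-2) holds with $d_i=0$ if $x_i^\top\beta$ is the $q$th quantile of $y_i$ and the density of $y_i$ lies between $a/\sigma_i$ and $1/(a\sigma_i)$ within distance $\sigma_i$ of it. The scale model therefore has to be right only up to a constant factor. The errors may have different shapes, and their tails are unrestricted.

The numbers $d_i$ allow further misspecification. If the same density bounds hold but $F_i(0)\ne q$, one may take $d_i=|F_i(0)-q|$. Any distribution at all is allowed with $d_i=2$.

### 3.1 The benchmark with *known* scales

**Proposition 1.** *Let the $u_i$ be independent $N(-\Phi^{-1}(q),1)$ variables and let $\sigma$ be known. For every design and every estimator, $\sup_\beta EL_\sigma(\hat\beta,\beta)\ge p/2$.*

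These errors satisfy (C-2) with $d_i=0$ when $a$ is small enough, depending on $q$. Conversely, Theorem 1 below can be applied to $(x_i/\sigma_i,y_i/\sigma_i)$ with $k=1$. So the minimax risk with known scales is of order $p$ on every design.

### 3.2 Estimation with *unknown* scales

Our estimator has two stages. The first compares candidates in pairs, in the tradition of estimators built from tests (Birgé, 2006; Baraud et al., 2017). Put

$$B=4/a^2,\qquad \omega(x)=\min\{1,(x/B-1)_+\}.$$

For $\theta=(b,s)$ and $\theta'=(b',s')$ in $\mathbb R^p\times\mathcal S$, let $e_i=1$ if $x_i^\top b'\ge x_i^\top b$ and $e_i=-1$ otherwise. Define

$$
U(\theta,\theta')=\sum_i\omega(s_i'/s_i)\Big[e_i\{I(y_i\le x_i^\top b+e_is_i)-q\}-\frac a2\Big]
$$

and $T(\theta,\theta')=U(\theta,\theta')-U(\theta',\theta)$. An observation enters only if the two candidate scales differ by more than the factor $B$. There the statistic checks whether the narrower candidate has the probability mass that it predicts. Choose $\tilde\theta=(\tilde b,\hat s)$ to maximize $\inf_{\theta'}T(\theta,\theta')$ to within one.

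In the second stage, $\hat\beta$ minimizes, again to within one,

$$
\Gamma(b)=\sup_{\delta\in\mathbb R^p}\sum_i\Big[\phi\Big(\frac{x_i^\top\delta}{\hat s_i}\Big)\{I(y_i\le x_i^\top b)-q\}-\frac a{4B}\phi\Big(\frac{x_i^\top\delta}{\hat s_i}\Big)^2\Big].\tag{4}
$$

Without the clipping, this would be a multiple of the weighted quantile score statistic. With it, no observation can contribute more than a constant, however large its estimated weight. The criterion is related to regression depth (Rousseeuw and Hubert, 1999).

**Theorem 1.** *Under (C-1) and (C-2), for every design and every $t\ge1$, with probability at least $1-e^{-t}$,*

$$
L_\sigma(\hat\beta,\beta)+\#\{i:|\log(\hat s_i/\sigma_i)|\ge\log(2B)\}\le C\Big(p+k+t+\sum_id_i^2\Big).
$$

*The constant $C$ depends only on $a$ and the link.*

The sample size, the covariates and the ratio $\max\sigma_i/\min\sigma_i$ do not appear in the bound. The estimator uses $a$, but this can be avoided.

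**Corollary 1.** *There is an estimator, not depending on $a$, with the following property. If (C-1) and (C-2) hold with all $d_i=0$, then for each $\epsilon>0$ its loss (2) is at most $C(p+k)$ with probability at least $1-\epsilon$. Here $C$ depends only on $a$, $\epsilon$ and the link.*

One might hope to remove $k$ from the bound, since estimated weights have no first-order effect in the classical theory. This is impossible. Define

$$
\mathcal R(p,k)=\sup_{n,\,(x_i),\,(g_i)}\ \inf_{\hat\beta}\ \sup\ EL_\sigma(\hat\beta,\beta),
$$

where the inner supremum is over all $\beta$, $\sigma$ and $(F_i)$ that satisfy (C-1) and (C-2) with $d_i=0$.

**Theorem 2.** *There is $a_0(q)>0$ such that, for $a\le a_0(q)$ and a power link,*

$$
c\Big\{p+\frac k{\log(e+k/p)}\Big\}\le\mathcal R(p,k)\le C(p+k).
$$

*For the exponential link the same holds with the logarithm cubed. The positive constants depend only on $a$, $q$ and the link. In particular, $\mathcal R(p,k)=O(p)$ if and only if $k=O(p)$.*

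### 3.3 Estimation of scale factors

We now turn to exact asymptotic efficiency in the linear location-scale model of Jung et al. (2014). The dimension $p$ is fixed, while the design, $\beta$ and $\tau$ may change with $n$.

(D-1) $y_i=x_i^\top\beta+\sigma_iu_i$ with $\sigma_i=x_i^\top\tau>0$, and the $u_i$ are iid from a fixed $F$ with $F(0)=q$.

(D-2) $F$ has a density $f$ that is positive and Lipschitz near zero, and positive and continuous near both quartiles.

Let $\kappa$ be the interquartile range of $F$. We give two ways to obtain an estimate $\hat\tau$ of $\kappa\tau$.

*Method A.* Apply Corollary 1 at the levels $3/4$ and $1/4$, with $g_i=x_i$ and $\Lambda(x)=|x|$. Let $\hat\tau$ be the difference of the two estimates.

*Method B.* Define inflated standard errors by $\mathrm{se}_i(s)=(\log n)\{x_i^\top M(s)^{-1}x_i\}^{1/2}$. Start from $\bar s_i=s_0$, where $s_0$ is any known upper bound on $\kappa\max\sigma_i$, and repeat the following round.

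1. Set $s=\bar s$. Replace $s$ by $\max\{\bar s,\mathrm{se}(s)\}$, coordinatewise, until $\mathrm{se}(s)\le2s$.
2. Fit both quartiles by quantile regression with weights $1/s_i$. Let $\hat\tau$ be the upper coefficient vector minus the lower one.
3. Set $\bar s_i=x_i^\top\hat\tau+\mathrm{se}_i(s)/8$.

Method B needs only matrix inversions and linear programs. It safeguards the iteration suggested by Jung et al. (2014). Step 1 resembles the leverage-reducing reweighting of Cohen et al. (2015), and Step 3 resembles the padding of estimated variances in Baby et al. (2023).

**Theorem 3.** *Assume (D-1), (D-2) and $\lambda/n^{1/4}\to\infty$, allowing $\lambda=\infty$. Suppose that either*

*(a) $\eta\to0$ and Method A is used; or*

*(b) $\eta\le(\log n)^{-2}$ and Method B is run for at least $1+\log_2\{s_0/(\kappa\min\sigma_i)\}$ rounds.*

*Then $\max_i|x_i^\top\hat\tau/(\kappa\sigma_i)-1|\to0$ in probability, and any minimizer $\check\beta$ of (1) with $s_i=x_i^\top\hat\tau$ satisfies*

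$$
M(\sigma)^{1/2}(\check\beta-\beta)\xrightarrow{d}N\Big(0,\frac{q(1-q)}{f(0)^2}I_p\Big).
$$

This is the limit obtained with the true weights. The design conditions of Jung et al. (2014) imply $\eta=O(n^{-1/2})$. Theorem 3 needs no limiting design matrix, no bound on the ratio of the scales and no assumed $\sqrt n$-consistent pilot estimate.

## 4 Examples

### 4.1 A remote design point

Take $q=1/2$ and $y_i=\beta_0+\beta_1x_i+x_iu_i$ with standard normal errors, as in the first simulation of Jung et al. (2014). Place $m$ observations at $x=1$, another $m$ at $x=2$, and the last at $x=R>9m$. The standardized rows are $(1/x_i,1)$, so $\eta=O(1/m)$ and Theorem 3 applies.

Both unweighted quartile lines pass through the last observation. Otherwise that observation would contribute at least $R/4$ in absolute value to the slope subgradient, while the others contribute at most $9m/4$. The fitted interquartile range at $R$ is thus zero, and the usual two-stage estimator is undefined. If the infinite weight is read as a constraint, then
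$$(\check\beta_0-\beta_0)/R+\check\beta_1-\beta_1=u_n,$$
and the estimator is inconsistent. Plain iteration keeps the constraint.

### 4.2 Scales that vanish on a hyperplane

Let the $x_i$ be iid $N(0,I_p)$, and let $\sigma_i=|x_i^\top\tau|$ with $\|\tau\|=1$. Assume (C-1) and (C-2) conditionally on the design, with $d_i=0$, and let $n/p\to\infty$. Write $\Delta_\perp$ for the part of a vector $\Delta$ orthogonal to $\tau$.

Consider the $m=C'p$ smallest scales. The largest of them, $\sigma_{(m)}$, is $O_p(m/n)$. Given all the $x_i^\top\tau$, the event $|x_i^\top\Delta|\ge\|\Delta_\perp\|/2$ has probability at least $0.6$. By the Vapnik–Chervonenkis inequality, with high probability for large $C'$, every $\Delta$ satisfies this event at $m/2$ or more of the selected points. Hence $\|\Delta_\perp\|\ge2\sigma_{(m)}$ forces a loss of at least $m/2$. Theorem 1 now gives
$$\|(\hat\beta-\beta)_\perp\|=O_p(p/n).$$

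Baby et al. (2023) bound the whole squared error by $1/n+p^2/n^2$ times logarithmic factors, using a fast algorithm and light-tailed errors. In the $p-1$ orthogonal directions, neither the logarithms nor the tail condition is statistically necessary.

## 5 Discussion

We have shown that, in the worst case over designs, an approximate scale model costs only a constant factor exactly when its dimension is at most of the order of that of the quantile model. The case $k=p$ is particularly natural. If the conditional quantiles are linear at all levels near $q$, with differentiable coefficients, then the reciprocal local density is $x_i^\top\beta'(q)$.

Three limitations remain. When $k/p\to\infty$, the bounds in Theorem 2 differ by logarithmic factors. The lower bound uses the freedom of the error shapes in (C-2), so large $k$ may cost less in an exact location-scale family. Finally, we know no algorithm for Theorem 1 that is polynomial in $p$ and $k$. Method B is computable, but its guarantee is asymptotic and needs small leverages.

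## Appendix

In Lemmas 1 and 2 the constants are absolute. From Lemma 3 through the proof of Theorem 1 they may depend on $a$ and the link. Functions act on vectors coordinatewise. All criteria above are definable in the real field with exponentiation, so the approximate optimizers can be chosen Borel measurable. We use two standard facts.

(F-1) Consider a class of $[-1,1]$-valued functions of pseudo-dimension at most $m$. Under any probability measure and for $\epsilon\le1/2$, its $\epsilon$-separated subsets in $L_1$ or $L_2$ have at most $\epsilon^{-Cm}$ elements (Haussler, 1995). For a class with an envelope, the same holds with distances divided by the norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.6.7). Clipped linear functions and half-space indicators on $\mathbb R^m$ have pseudo-dimension $O(m)$. A class described by a fixed semialgebraic formula has finite pseudo-dimension (Goldberg and Jerrum, 1995).

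(F-2) Let $\mathcal A\subset\mathbb R^n$ have Euclidean covering numbers $N(x)$, and let $\varepsilon_i$ be independent random signs. For $m\ge1$, the $L_m$ norm of $\sup_{A\in\mathcal A}|\sum\varepsilon_iA_i|$ is at most
$$C\Big\{\int_0^\infty\sqrt{\log N(x)}\,dx+\sqrt m\,\sup_{\mathcal A}\|A\|\Big\}.$$
The $L_m$ norm of a supremum of centered independent sums is at most twice that of its symmetrized version (Ledoux and Talagrand, 1991).

### Entropy with an exceptional set

Let $\zeta$ be uniform on a symmetric convex body, and let $z\ne0$. By Prékopa's theorem, $x\mapsto P(|z^\top\zeta|>x)$ is log-concave on $[0,\infty)$. It equals one at zero, so

$$
P(|z^\top\zeta|>x)\le P(|z^\top\zeta|>1)^x\qquad\text{for }x\ge1.\tag{5}
$$

The first lemma is an analogue, for slabs, of the fact that leverages sum to the dimension.

**Lemma 1.** *Let $K$ be the intersection of a centered ball in $\mathbb R^m$ with finitely many slabs $\{|z_j^\top\zeta|\le1\}$. Let $K_j$ be the same intersection without the $j$th slab, and put $\pi_j=1-\mathrm{vol}(K)/\mathrm{vol}(K_j)$. Then $\sum_j\pi_j\le m$.*

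*Proof.* For $x>0$, the sets $K_j\cap\{1<|z_j^\top\zeta|\le1+x\}$ are disjoint subsets of $(1+x)K\setminus K$. By (5),

$$
\sum_j\frac{\pi_j-\pi_j^{1+x}}{1-\pi_j}\le(1+x)^m-1.
$$

Divide by $x$, let $x\downarrow0$, and use $\log(1/\pi_j)\ge1-\pi_j$ for the nonzero terms. □

The next proof uses random sampling in the manner of Clarkson and Shor (1989).

**Lemma 2.** *Let $\mu$ be a finite measure on $\mathbb R^m$, and let $r>0$ and $0<\epsilon\le1/2$. Suppose that $\mu\{z:|z^\top b|>1\}\le r$ for every $b$ in a set $\mathcal B$. Then $\mathcal B$ has a subset of size at most $\epsilon^{-Cm}$ that contains, for each $b\in\mathcal B$, a point $b'$ with*

$$
\mu\{z:|\phi(z^\top b)-\phi(z^\top b')|>\epsilon\}\le\epsilon r.\tag{6}
$$

*Proof.* It suffices to bound the size $N$ of a family $b_1,\dots,b_N\in\mathcal B$ in which every pair violates (6). A maximal such family is then the required subset.

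Fix a centered ball containing all the $b_j$. Let $S$ be a Poisson process with intensity $(m/r)\mu$, and let $K_S$ be the intersection of the ball with the slabs of the points of $S$. Let $\pi_S(z)$ be the fraction of $K_S$ on which $|z^\top\zeta|>1$, and put $\Pi_S=\int\pi_S\,d\mu$.

Let $O_j=\{z:|z^\top b_j|>1\}$. We have $b_j\in K_S$ exactly when $S$ misses $O_j$, which has probability at least $e^{-m}$. Given this event, $S$ is a Poisson process on $O_j^c$. Under this conditional law, Mecke's formula and Lemma 1 give

$$
\frac mr\,E\int_{O_j^c}\pi_S\,d\mu=E\sum_{z\in S}\pi_{S\setminus z}(z)\le m,
$$

where $S\setminus z$ removes one copy of $z$. Since $\mu(O_j)\le r$, we get $E(\Pi_S\mid b_j\in K_S)\le2r$. Hence $P(b_j\in K_S,\ \Pi_S\le4r)\ge e^{-m}/2$. Summing over $j$, we can fix a realization for which $\Pi_S\le4r$ and $K_S$ contains $N_1\ge Ne^{-m}/2$ of the $b_j$.

Put $J=\{\pi_S>1/2\}$, so that $\mu(J)\le8r$, and put $x=\log_2(64/\epsilon)$. For $\zeta$ uniform on $K_S$, inequality (5) gives

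$$
E\,\mu\{z\notin J:|z^\top\zeta|>x\}\le2^{1-x}\Pi_S\le\epsilon r/8.
$$

So the set $K'$ of $\zeta\in K_S$ for which this measure is at most $\epsilon r/4$ has at least half the volume of $K_S$.

Let $\delta=\epsilon/(2x)$. The $N_1$ sets $b_j+\delta K'$ lie in $2K_S$, so some point belongs to $N_2\ge N_1(\delta/2)^m/2$ of them. For any two of the corresponding vectors, $b_j-b_l\in\delta(K'-K')$. Thus $|z^\top(b_j-b_l)|\le\epsilon$ outside $J$, except on a set of measure at most $\epsilon r/2$. Because the pair violates (6),

$$
\int_J|\phi(z^\top b_j)-\phi(z^\top b_l)|\,d\mu>\epsilon^2r/2\ge\epsilon^2\mu(J)/16.
$$

If $\mu(J)=0$, this forces $N_2\le1$. Otherwise (F-1), for $\mu$ normalized on $J$, gives $N_2\le\epsilon^{-Cm}$. Finally, $N\le4(2e/\delta)^mN_2\le\epsilon^{-C'm}$. □

### Uniform deviation bounds

For $(b,s)\in\mathbb R^p\times\mathcal S$, write

$$
v_i=\frac{x_i^\top(b-\beta)}{\sigma_i},\qquad \nu_i=\frac{s_i}{\sigma_i},\qquad \Omega(s)=\sum_i\{\omega(\nu_i)+\omega(1/\nu_i)\}.
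$$

Let $\bar\nu_i$ be the point of $[1/(2B),2B]$ nearest to $\nu_i$.

Call a family of vectors *$r$-small* if its members have norm at most $C\sqrt r$ and, for each $\epsilon\le1/2$, it is covered by $\epsilon^{-C(p+k)}$ balls of radius $\epsilon\sqrt r$.

We will use a *product rule*. Let $\mathcal H$ be a uniformly bounded family whose $L_2(Q)$ covering numbers are at most $\epsilon^{-C(p+k)}$ for every probability $Q$ on $\{1,\dots,n\}$. Then the coordinatewise products of an $r$-small family with $\mathcal H$ form an $r$-small family. To see this, cover the first family, and for each nonzero center $A$ cover $\mathcal H$ under $Q(i)\propto A_i^2$.

**Lemma 3.** *For every $r>0$, the following families are $r$-small:*

*(i) $\{\omega(\nu):\Omega(s)\le r\}$ and $\{\omega(1/\nu):\Omega(s)\le r\}$;*

*(ii) $\{\phi(v/\bar\nu):\|\phi(v)\|^2\le r,\ s\in\mathcal S\}$.*

*Proof.* Let $\tau$ and $\tau'$ generate $\sigma$ and $s$. For a power link, put $w_i=(2B)^{-1/\gamma}g_i^\top\tau'/g_i^\top\tau$, so that $\nu_i=2B|w_i|^\gamma$. For the exponential link, put $w_i=g_i^\top(\tau'-\tau)/\log(2B)$, so that $\nu_i=(2B)^{w_i}$. In both cases $w$ is linear in a $k$-dimensional parameter, and $\bar\nu_i$ is a Lipschitz function of $\phi(w_i)$. Also, $|w_i|>1$ implies $\omega(\nu_i)+\omega(1/\nu_i)=1$.

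(i) The squared norms are at most $r$. If $\Omega(s)\le r$, then at most $r$ of the $|w_i|$ exceed one, so Lemma 2 applies with counting measure. Let $\nu'$ belong to the approximating point. Since $\omega(\nu_i)=\omega(\bar\nu_i)$,

$$
\|\omega(\nu)-\omega(\nu')\|^2\le\epsilon r+C\epsilon\sum_i\{\omega(\nu_i)+\omega(\nu_i')\}\le C\epsilon r.
$$

Replace $\epsilon$ by $\epsilon^2/C$. The same argument works for $\omega(1/\nu)$.

(ii) We first show that $\{\phi(v):\|\phi(v)\|^2\le r\}$ is $r$-small. Give $\{1,\dots,n\}\times(0,2)$ the product of counting and Lebesgue measure. Let $\mu$ be its image under $(i,\ell)\mapsto x_i/(\sigma_i\sqrt\ell)$. Then
$$\mu\{z:|z^\top(b-\beta)|>1\}=\sum_i\min(2,v_i^2)\le2r.$$
Apply Lemma 2 with $2r$, let $v'$ approximate $v$, and put $m_i=\max\{|\phi(v_i)|,|\phi(v_i')|\}$. For $m_i^2<\ell<2m_i^2$,

$$
|\phi(v_i/\sqrt\ell)-\phi(v_i'/\sqrt\ell)|\ge\frac{|\phi(v_i)-\phi(v_i')|}{\sqrt2\,m_i}.
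$$

By (6), the indices with $|\phi(v_i)-\phi(v_i')|>\sqrt2\epsilon m_i$ therefore satisfy $\sum m_i^2\le2\epsilon r$. They contribute at most $8\epsilon r$ to $\|\phi(v)-\phi(v')\|^2$, and the other indices contribute at most $4\epsilon^2r$. This proves the claim.

Now write
$$\phi(v_i/\bar\nu_i)=\phi\big[(2B/\bar\nu_i)\,\phi\{v_i/(2B)\}\big].$$
The vectors $\phi\{v/(2B)\}$ belong to the family just treated. The factor $2B/\bar\nu_i$ is a bounded Lipschitz function of $\phi(w_i)$, so (F-1) and the product rule apply. The outer $\phi$ is a contraction. □

**Lemma 4.** *Let $R(\theta)\ge0$ be nonrandom. Suppose that, for every $r>0$ and every value of $(u_i)$, the family $\{(f_i(u_i;\theta))_i:R(\theta)\le r\}$ is $r$-small. Then for $c>0$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$
\Big|\sum_i\{f_i(u_i;\theta)-Ef_i(u_i;\theta)\}\Big|\le cR(\theta)+C_c(p+k+t)\quad\text{for all }\theta.
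$$

*Proof.* Symmetrize and apply (F-2) conditionally on $(u_i)$. The supremum over $R(\theta)\le r$ has $L_m$ norm at most $C\sqrt{r(p+k+m)}$. It exceeds $e$ times this bound with probability at most $e^{-m}$.

Put $d=p+k+t$, and use this with $r_j=2^jd$ and $m=t+j+1$ for all $j\ge0$. The failure probabilities sum to less than $e^{-t}$. For a given $\theta$, take the least $j$ with $R(\theta)\le r_j$, so that $r_j\le2R(\theta)+d$. The deviation is at most $Cd\sqrt{2^j(j+1)}\le cr_j/2+C_cd$. □

### Proofs of the main results

**Proof of Proposition 1.** Give $\beta$ the prior $N(0,\ell M(\sigma)^{-1})$. The posterior of $x_i^\top\beta/\sigma_i$ is normal with variance $h_i'=h_i\ell/(1+\ell)\le1$, and its mean minimizes the posterior truncated loss. With $Z$ standard normal, the Bayes risk is
$$\sum_iE\min(1,h_i'Z^2)\ge E\min(1,Z^2)\sum_ih_i'.$$
Let $\ell\to\infty$, and use $\sum h_i=p$ and $E\min(1,Z^2)=1-\sqrt{2/(\pi e)}>1/2$. □

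**Proof of Theorem 1.** Put $D=p+k+t+\sum d_i^2$ and $\theta^*=(\beta,\sigma)$. We apply Lemma 4 four times, each with $t+\log4$ in place of $t$.

*First stage.* For $\theta=(b,s)$,

$$
U(\theta^*,\theta)=\sum_i\omega(\nu_i)\big[e_i\{I(u_i\le e_i)-q\}-a/2\big],\tag{7}
$$

where $e_i=1$ exactly when $v_i\ge0$. By (C-2), each bracket has mean at least $a/2-d_i$.

In $U(\theta,\theta^*)$ the sign $e_i'$ equals $1$ exactly when $v_i\le0$, and the indicator is $I(u_i\le v_i+e_i'\nu_i)$. Only terms with $\nu_i\le1/B$ are present. For these, $v_i+\nu_i\le1/B$ if $e_i'=1$, and $v_i-\nu_i\ge-1/B$ if $e_i'=-1$. Hence

$$
U(\theta,\theta^*)\le\sum_i\omega(1/\nu_i)\big[e_i'\{I(u_i\le e_i'/B)-q\}-a/2\big].\tag{8}
$$

Each bracket here has mean at most $1/(aB)+d_i-a/2=d_i-a/4$.

For fixed $(u_i)$, the brackets in (7) and (8) are bounded and depend on $\theta$ only through half-space indicators. By Lemma 3(i) and the product rule, Lemma 4 applies to both sums with $R=\Omega(s)$. Take $c=a/32$. Also, $\omega_i=\omega(\nu_i)+\omega(1/\nu_i)$ is at most one, so $d_i\omega_i\le a\omega_i/16+4d_i^2/a$. Together these give

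$$
T(\theta^*,\theta)\ge\frac a8\Omega(s)-CD\qquad\text{for all }\theta.
$$

In particular $\inf_\theta T(\theta^*,\theta)\ge-CD$. The definition of $\tilde\theta$ then gives $T(\tilde\theta,\theta^*)\ge-CD-1$. Since $T$ is antisymmetric, $\Omega(\hat s)\le CD$. Each index counted in the theorem contributes one to $\Omega(\hat s)$, so there are at most $CD$ of them.

*Second stage.* Put $c_1=a/(4B)$. For any $(b,s)$ let $A=\phi(v/\bar\nu)$, so that

$$
|\phi(v_i)|/(2B)\le|A_i|\le2B|\phi(v_i)|.\tag{9}
$$

By Lemma 3(ii) and the product rule, Lemma 4 applies with $R=\|\phi(v)\|^2$ to the two sums

$$
\sum_iA_i\{I(u_i\le0)-q\}\qquad\text{and}\qquad\sum_iA_i\{I(u_i\le v_i)-q\}.
$$

In view of (9), each deviates from its mean by at most $c_1\|A\|^2/4+CD$, simultaneously for all $(b,s)$.

By (C-2), the first mean is at most $\sum|A_i|d_i$. By (C-2), monotonicity of $F_i$ and (9), the second mean is at least

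$$
\sum_i|A_i|\{a|\phi(v_i)|-d_i\}\ge2c_1\|A\|^2-\sum_i|A_i|d_i.
$$

Moreover, $\sum|A_i|d_i\le c_1\|A\|^2/4+CD$.

Now take $s=\hat s$. Replacing $\hat s_i$ by $\sigma_i\bar\nu_i$ in (4) changes at most $CD$ bounded terms, so it changes $\Gamma$ by at most $CD$. The bounds on the first sum give $\Gamma(\beta)\le CD$. The bounds on the second, with $\delta=b-\beta$, give
$$\Gamma(b)\ge c_1\|A\|^2/2-CD\qquad\text{for all }b.$$
Since $\Gamma(\hat\beta)\le\Gamma(\beta)+1$, we have $\|A\|^2\le CD$ at $b=\hat\beta$. By (9), $L_\sigma(\hat\beta,\beta)\le CD$. □

**Proof of Corollary 1.** Run the estimator with $a=2^{-j}$, $j\ge1$. Denote the results by $(\hat\beta_j,\hat s_j)$ and the constants by $B_j$ and $C_j\ge1$. Put $D_j=C_j(p+k+j)$, and let $\mathcal C_j$ be the set of $(b,s)$ such that

$$
L_s(\hat\beta_j,b)+\#\{i:|\log(\hat s_{j,i}/s_i)|\ge\log(2B_j)\}\le D_j.
$$

For $j\ge2n$ this is the whole parameter set. Choose $(b,s)$ in $\bigcap_{l\ge J}\mathcal C_l$, for the least $J$ that makes the intersection nonempty, and report $b$.

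Fix $j$ with $2^{-j}\le a$. By Theorem 1, with probability at least $1-2e^{-j}$ the truth belongs to every $\mathcal C_l$ with $l\ge j$. Then $J\le j$, so $(b,s)$ and $(\beta,\sigma)$ both belong to $\mathcal C_j$. Consequently $s_i\le4B_j^2\sigma_i$ for all but $2D_j$ indices, and $L_\sigma(\hat\beta_j,b)\le(16B_j^4+2)D_j$. Since $L_\sigma^{1/2}$ is a metric and $L_\sigma(\hat\beta_j,\beta)\le D_j$, the result follows on taking $2e^{-j}\le\epsilon$. □

**Proof of Theorem 2.** Integrating the tail bound in Theorem 1 gives the upper bound. Proposition 1 gives the lower bound when $k/p$ is bounded. For large $k/p$, we hide a few precise observations among many imprecise ones.

*The scale model for one block.* Take a large integer $\ell$ and $\ell^2$ observations with a common quantile. Let $\delta=1-2^{-1/\gamma}$ for a power link, and $\delta=\log2/\log\ell$ for the exponential link. Put $k_0=\lceil C_1\delta^{-2}\ell\log\ell\rceil$ for a large absolute constant $C_1$.

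Let $H$ contain each index independently with probability $1/\ell$. Given vectors $\tilde g_i\in\mathbb R^{k_0}$, call $H$ *admissible* if $\ell/2\le|H|\le2\ell$ and some vector $w_i=\tilde g_i^\top\zeta$ has $w_i=1$ on $H$ and $|w_i|\le\delta$ off $H$.

Draw the $\tilde g_i$ as independent standard normal vectors. The size condition holds with probability at least $0.98$. Given such an $H$, let $\zeta$ be the minimum-norm solution of the equations on $H$. The mean of the inverse Wishart distribution gives
$$E\|\zeta\|^2=|H|/(k_0-|H|-1)\le4\ell/k_0.$$
So $\|\zeta\|^2\le400\ell/k_0$ with probability at least $0.99$. Given $\zeta$, the other $w_i$ are $N(0,\|\zeta\|^2)$. The chance that one of them exceeds $\delta$ in absolute value is then at most $2\ell^2\exp\{-\delta^2k_0/(800\ell)\}\le0.01$. We can therefore fix the $\tilde g_i$ so that $H$ is admissible with probability at least $0.9$.

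Use the scale covariates $g_i=(1,\tilde g_i)$. For admissible $H$, define $\sigma\in\mathcal S$ by

$$
\Lambda^{-1}(\sigma_i)=(1-w_i)\Lambda^{-1}(\ell/2)+w_i\Lambda^{-1}(1),
$$

taking the positive inverse for a power link. By the choice of $\delta$, $\sigma_i=1$ on $H$ and $\ell/4\le\sigma_i\le\ell$ off $H$.

*The distributions.* Put $c_0=\min(q,1-q)/4$. For $\beta\in\{0,1\}$ and $0<h\le c_0$, define a law $P_{\beta,h}$ as follows:

- it has density $h$ on $[-1,2]$;
- it spreads mass $q-h(1+\beta)$ uniformly on $[-2\ell,-1)$;
- it spreads mass $1-q-h(2-\beta)$ uniformly on $(2,2\ell]$.

Both outer masses are at least $2c_0$, and the $q$th quantile is $\beta$. Draw $y_i$ with $h=c_0$ on $H$ and with $h=c_0/\ell$ off $H$. In the latter case the density lies between $c_0/\ell$ and $1/\ell$ throughout $[-2\ell,2\ell]$. So for admissible $H$, (C-2) holds with $d_i=0$ whenever $a\le c_0/4$.

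*The risk.* If we average over the unconditioned $H$, the observations are iid from $P_{\beta,\bar h}$ with $\bar h\le2c_0/\ell$. The laws for $\beta=0$ and $\beta=1$ differ only by moving mass $\bar h$ between the outer intervals. Their $\chi^2$ divergence is thus at most $\bar h^2/c_0\le1/(2\ell^2)$. The Kullback–Leibler divergence for the whole block is at most $1/2$. By Pinsker's inequality, every test has average error at least $1/4$.

Now let $\beta$ be uniform on $\{0,1\}$ and condition $H$ to be admissible. Every test still errs with probability at least $0.15$. If the point of $\{0,1\}$ nearest to an estimate is wrong, the loss is at least $|H|/4\ge\ell/8$. So the Bayes risk of the block is at least $c\ell$.

Finally, take $p$ blocks with independent priors. Let $x_i$ indicate the block, and give each block its own $k_0+1$ scale coordinates, setting unused coordinates to zero. The Bayes risks add, so $\mathcal R(p,k)\ge cp\ell$ whenever $p(k_0+1)\le k$. We may take $\ell$ of order $(k/p)/\log(k/p)$ for a power link, and of order $(k/p)/\log^3(k/p)$ for the exponential link. □

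**Proof of Theorem 3.** Constants may now depend on $p$ and $F$. Put $\sigma^*=\kappa\sigma$.

*Scales under (a).* At each quartile, (D-2) implies (C-2) with $d_i=0$, for some $a$ and with a small constant multiple of $\sigma$ as the scale. Corollary 1 and (3) show that both fits have error $O_p(1)$ in the $M(\sigma)$ norm. By Cauchy–Schwarz, $\max_i|x_i^\top\hat\tau/\sigma_i^*-1|=O_p(\sqrt\eta)$.

*Scales under (b).* Every scale vector used in Step 2 has the form

$$
s_i=\max\{c+x_i^\top\tau'+\|Q_1x_i\|,\ \|Q_2x_i\|\}\tag{10}
$$

for a scalar $c$, a vector $\tau'$ and $p\times p$ matrices $Q_1,Q_2$. Let $q'$ be either quartile level and $\beta'$ its coefficient vector. Put $r_n=(\log n)^{3/4}$ and $\epsilon_n=(\log n)^{-1/4}$. For positive $s$ of the form (10) and $\Delta^\top M(s)\Delta=r_n^2$, consider

$$
G(s,\Delta)=\sum_i\frac{x_i^\top\Delta}{s_i}\big[I\{y_i\le x_i^\top(\beta'+\Delta)\}-q'\big].
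$$

This is the inner product of $\Delta$ with a subgradient of the weighted check criterion at $\beta'+\Delta$. After division by $r_n$, the vectors of summands lie in the unit ball and form a semialgebraic class. By (F-1), their covering numbers at radius $x\le1$ are at most $(2\sqrt n/x)^C$. By (F-2), $\sup|G-EG|=O_p(r_n\sqrt{\log n})=o_p(r_n^2)$.

Suppose that $s\ge\sigma^*$ and $\mathrm{se}(s)\le2s$. Then $|x_i^\top\Delta|\le\epsilon_n\mathrm{se}_i(s)\le s_i$ for large $n$, and (D-2) gives

$$
EG\ge c\sum_i\frac{|x_i^\top\Delta|}{s_i}\min\Big(1,\frac{|x_i^\top\Delta|}{\sigma_i^*}\Big)\ge cr_n^2.
$$

With probability tending to one, $G$ is therefore positive for all these $s$ and $\Delta$. Convexity then confines both quartile fits to their ellipsoids, so that

$$
|x_i^\top\hat\tau-\sigma_i^*|\le2\epsilon_n\mathrm{se}_i(s)\le\mathrm{se}_i(s)/8.\tag{11}
$$

The rest is deterministic. The map $\mathrm{se}$ is coordinatewise increasing and homogeneous of degree one, and the leverage condition says that $\mathrm{se}(\sigma^*)\le\sigma^*$. If $\sigma^*\le\bar s\le R\sigma^*$, the iterates in Step 1 therefore increase and remain at most $R\sigma^*$. Each update at least doubles one coordinate, so there are at most $n\log_2R$ updates.

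By (11), the new $\bar s$ satisfies
$$\sigma^*\le\bar s\le\sigma^*+s/2\le(1+R/2)\sigma^*.$$
The last round thus starts with $R\le3$, and (11) gives $|x_i^\top\hat\tau/\sigma_i^*-1|\le6\epsilon_n$.

*The final fit.* Put $z_i=M(\sigma)^{-1/2}x_i/\sigma_i$, so that $\sum z_iz_i^\top=I_p$ and $\max\|z_i\|^2=\eta$. For a vector $\tau'$, put $c_i=\sigma_i^*/x_i^\top\tau'$. In both cases there is a sequence $\epsilon_n'\to0$ such that $\hat\tau$ belongs, with probability tending to one, to the nonrandom set where $\max|c_i-1|\le\epsilon_n'$.

In terms of $\delta=M(\sigma)^{1/2}(b-\beta)$, a subgradient of (1) is $-\Psi/\kappa$, where

$$
\Psi(\delta,\tau')=\sum_ic_iz_i\,\psi_{\lambda c_i/\kappa}(u_i-z_i^\top\delta).
$$

Let $W=\sum z_i\psi_\infty(u_i)$. For $\delta$ in a fixed ball, the summands of $\Psi-W$ have envelopes
$$C\|z_i\|\big[\epsilon_n'+I\{|u_i|\le C(\sqrt\eta+1/\lambda)\}\big].$$
The sum of their second moments tends to zero. The summands form a semialgebraic class, so (F-1) and (F-2) give $\sup\|\Psi-W-E\Psi\|=o_p(1)$.

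The function $\psi_\lambda-\psi_\infty$ is bounded by one, is supported in $[-1/\lambda,1/\lambda]$, and integrates to zero. Since $f$ is Lipschitz near zero, for small $v$ we have

$$
E\psi_{\lambda c_i/\kappa}(u_i-v)=-f(0)v+O(v^2+\lambda^{-2}).
$$

Using $\sum\|z_i\|\le\sqrt{np}$, we obtain $E\Psi=-f(0)\delta+O(\epsilon_n'+\sqrt\eta+\sqrt n\,\lambda^{-2})$. Hence $\Psi(\delta,\hat\tau)=W-f(0)\delta+o_p(1)$, uniformly on bounded sets.

By Lindeberg's theorem, $W$ converges in distribution to $N(0,q(1-q)I_p)$. On any sphere of fixed radius about $W/f(0)$, the subgradient of (1) points outward with probability tending to one. Convexity gives $M(\sigma)^{1/2}(\check\beta-\beta)=W/f(0)+o_p(1)$. □
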